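\documentclass[a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On chaos in the SAGA-LD algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the gradient table of SAGA-LD can make the algorithm chaotic when the
underlying Langevin diffusion is stable under common noise. It can, at arbitrarily small step sizes.
Let $\kappa$ be the positive zero of the moment Lyapunov exponent of the diffusion.
For step size $\eta\to0$ and table size $N=\eta^{-\gamma}$, the top Lyapunov exponent of SAGA-LD
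is negative if $\kappa>1$. If $\kappa<1$, it turns from negative to positive at $\gamma=2/(2-\kappa)$,
although SGLD remains stable. This happens for planar targets whose densities are
uniformly close to a Gaussian one.
\end{abstract}

\noindent\textbf{Keywords.} sampling, variance reduction, SAGA algorithm, random maps,
Lyapunov exponent, common random numbers

\section{Introduction}\label{intro}

Many algorithms for sampling from a density proportional to $\exp(-U)$ discretize the equation
\begin{equation}\label{lange}
dL_t=-F(L_t)\,dt+\sqrt2\,dB_t,\qquad F=\nabla U,
\end{equation}
driven by a $d$-dimensional Brownian motion $B$. When $F=\frac1N\sum_{i=1}^NF_i$, Stochastic Gradient Langevin
Dynamics (SGLD, \cite{teh}) evaluates one randomly chosen summand per step:
\begin{equation}\label{sgld}
\tilde X_{n+1}=\tilde X_n-\eta F_{S_n}(\tilde X_n)+\sqrt{2\eta}\,\xi_{n+1}.
\end{equation}
SAGA-LD \cite{dubey}, which builds on \cite{saga}, also keeps a table of the last computed value of each
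summand and uses it as a control variate. Its accuracy is studied in \cite{chatterji,difan}, and that of a
kinetic version in \cite{lu}.

R\'asonyi \cite{rasonyi} proved that SAGA-LD is ergodic without convexity assumptions. He represents the chain
by specially designed random maps whose trajectories coalesce. A computer iterates different maps, namely those
given by the recursion itself once the random seed is fixed. Are these maps stable, too?
This matters whenever one differentiates through the sampler or compares runs with common random numbers;
see \cite{lpp} for an application to extrapolation. For diffusions, local stability is the starting point of the theory of
synchronization by noise \cite{fgs}.

One might expect SAGA-LD to inherit the stability of \eqref{lange} for small $\eta$, as SGLD does.
We show that this is false, and we locate the transition. The table records rare episodes in which a perturbation is
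amplified and later feeds them back into the dynamics. Stability is therefore decided by a \emph{moment} Lyapunov exponent of
\eqref{lange}, in the sense of \cite{arnold,bs}, rather than by the almost sure one.

The closest precedents we know are in physics. Fluctuations of finite-time growth rates make Lyapunov exponents
very sensitive to weak coupling \cite{daido} and change their scaling under delayed feedback \cite{jdk}.
Rare branches also dominate the free energy of polymers on trees \cite{ds}. These works supply the intuition, but
none of their results is used below. We know of no earlier result, rigorous or heuristic, on chaos in a
variance-reduced sampler.

Section \ref{results} states Theorem \ref{main} and gives an example. The theorem is proved in Section \ref{proofs}.
Section \ref{moment} contains the facts about the diffusion that the proof needs, and verifies the example.

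\section{Definitions and results}\label{results}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for operator norms, $\|\cdot\|_r$ for the $L^r$ norm, and
$\Ball(y,R)$ for closed balls. A bar denotes the average of a table, for instance $\bar G=\frac1N\sum_iG^i$.
Let $\xi_n$ be standard Gaussian in $\R^d$ and let $S_n$ be uniform on $\{1,\ldots,N\}$, all independent of each other and of the initial state.
SAGA-LD is the Markov chain
\begin{equation}\label{saga}
\begin{aligned}
X_{n+1}&=X_n-\eta\bigl(\bar G_n+F_{S_n}(X_n)-G_n^{S_n}\bigr)+\sqrt{2\eta}\,\xi_{n+1},\\
G_{n+1}^{S_n}&=F_{S_n}(X_n),\qquad G_{n+1}^i=G_n^i\quad(i\neq S_n).
\end{aligned}
\end{equation}
The potential $U\in C^2(\R^d)$ and the constants in the following assumptions are fixed. The number $N$
and the decomposition $F=\frac1N\sum_iF_i$ may vary.

\begin{assumption}\label{dissip}
The Hessian $F'$ is Lipschitz, and $\langle F(x),x\rangle\geq c_2|x|^2-c_1$ for all $x$, where $c_1>0$ and $0<c_2\le1$.
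\end{assumption}

\begin{assumption}\label{lip}
Each $F_i$ is $C^1$, with $|F_i(0)|\le M$ and $\|F_i'(x)\|\le M$ for all $x$, where $M\geq1$.
\end{assumption}

\begin{assumption}\label{generic}
{\rm(a)} The matrices $F'(x)$, $x\in\R^d$, have no common invariant subspace except $\{0\}$ and $\R^d$.
{\rm(b)} For some $\theta>0$,
$$
\int_{\Ball(y,1)}\|F_i'(x)^{-1}\|^{\theta}\,dx\le M,\qquad y\in\R^d,\ 1\le i\le N.
$$
\end{assumption}

The first two assumptions are those of \cite{rasonyi} with some extra smoothness. Condition (a) says that the target
does not factorize over orthogonal subspaces. Condition (b) allows the $F_i'$ to be singular, but not on sets of positive measure.

Let $L_t(x)$ solve \eqref{lange} with $L_0=x$. Define $J_{s,t}(x)$ by
$\partial_tJ_{s,t}=-F'(L_t(x))J_{s,t}$, $J_{s,s}=I$, and put $J_t=J_{0,t}$. Then
\begin{equation}\label{jbound}
e^{-M(t-s)}|u|\le|J_{s,t}u|\le e^{M(t-s)}|u|.
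\end{equation}
The moment Lyapunov exponent
$$
\Lambda(p):=\lim_{t\to\infty}\frac1t\log E\|J_t(0)\|^p,\qquad p\geq0,
$$
exists by Lemma \ref{uniform}. It is convex by H\"older's inequality, and $\Lambda(0)=0$. We consider only stable diffusions.

\begin{assumption}\label{stable}
$\Lambda(p)<0$ for some $p>0$.
\end{assumption}

Set $\kappa:=\sup\{p:\Lambda(p)<0\}\in(0,\infty]$. By convexity, $\Lambda$ is negative on $(0,\kappa)$ and positive on $(\kappa,\infty)$.

We use the following part of \cite[Theorem 2.4]{rasonyi}. For $\eta\le c_2/(8M^2)$, $X_0=0$ and $G_0^i=F_i(0)$, the law of $(X_n,G_n)$
converges in total variation to a probability $\mu_*$, and time averages of bounded measurable functions converge in $L^1$ to their
$\mu_*$-integrals. It follows that $\mu_*$ is invariant and ergodic.

Differentiate \eqref{saga} with $\xi$ and $S$ held fixed. With $H_n:=F'_{S_n}(X_n)$, a perturbation $(u_n,v_n)$ of $(X_n,G_n)$ obeys
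\begin{equation}\label{tangent}
\begin{aligned}
u_{n+1}&=(I-\eta H_n)u_n+z_n,\qquad z_n:=\eta(v_n^{S_n}-\bar v_n),\\
v_{n+1}^{S_n}&=H_nu_n,\qquad v_{n+1}^i=v_n^i\quad(i\ne S_n).
\end{aligned}
\end{equation}
Write this as $(u_{n+1},v_{n+1})=A_n(u_n,v_n)$. For the stationary chain, the Furstenberg--Kesten theorem \cite{fk} gives a constant $\lambda$,
the top Lyapunov exponent, such that almost surely
$$
\lambda=\lim_{n\to\infty}\frac1n\log\|A_{n-1}\cdots A_0\|=\lim_{n\to\infty}\frac1nE\log\|A_{n-1}\cdots A_0\|.
$$
By chaos we mean $\lambda>0$.

\begin{theorem}\label{main}
Let Assumptions \ref{dissip}--\ref{stable} hold. Consider any sequence of step sizes and decompositions of $F$ such that
$$
\eta\to0,\qquad\frac{\log N}{\log(1/\eta)}\to\gamma\in[0,\infty).
$$
\begin{enumerate}
\item[\rm(i)] If $\kappa>1$, or if $\kappa\le1$ and $\gamma<2/(2-\kappa)$, then eventually $\lambda<0$.
\item[\rm(ii)] If $\kappa<1$ and $\gamma>2/(2-\kappa)$, then eventually $\lambda>0$, and $N\lambda\to\infty$.
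If moreover $\gamma\le2$, then
$$
\lambda=\eta^{1+o(1)}N^{-\kappa/2}.
$$
\item[\rm(iii)] For every $\kappa$ and $\gamma$, SGLD started at $0$ eventually satisfies
$$
\limsup_{n\to\infty}\frac1nE\log\|\partial\tilde X_n/\partial\tilde X_0\|<0.
$$
\end{enumerate}
\end{theorem}

The threshold depends on the target only, not on the decomposition. Case (ii) occurs already in the plane.

\begin{proposition}\label{example}
Let $k_1,k_2,k_3\in\R^2$ be unit vectors with sum zero, let $a>0$, and put
$$
U(x)=\frac a2|x|^2+s\sum_{j=1}^3\cos\frac{\langle k_j,x\rangle}s,\qquad F_i=F\quad(1\le i\le N).
$$
For small $s>0$, Assumptions \ref{dissip}--\ref{stable} hold with constants independent of $N$. Moreover,
$\kappa\to\frac23+\frac{16}9a$ as $s\to0$.
\end{proposition}

\begin{remark}{\rm
Take $a=1/16$ and $s$ small. The target density is within a factor $e^{\pm6s}$ of a Gaussian density,
$\kappa$ is close to $7/9$, and the transition is close to $\gamma=18/11$. Thus SAGA-LD is stable for
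$\eta=1/N$ and chaotic for $\eta=N^{-1/2}$, when $N$ is large. Here SGLD is just the Euler scheme, so
the chaos is caused by the table alone.

Dimension two is minimal. If $d=1$, then $J_t>0$ and
$\int_0^1EJ_t(y)\,dy=E[L_t(1)-L_t(0)]$. This decays exponentially, by the exponential ergodicity of
\eqref{lange} \cite{mt}. Lemma \ref{uniform} gives $\Lambda(1)<0$, so $\kappa>1$.}
\end{remark}

\begin{remark}{\rm
The following heuristic explains the threshold for $1<\gamma\le2$. Suppose that about $1/\eta$ entries of $v$ have size one.
Reading them keeps $|u|$ at about $N^{-1/2}$. The flow amplifies this to size one at rate $N^{-\kappa/2}$ per unit of
diffusion time, and each such episode writes $1/\eta$ new entries of size one. The old entries survive for diffusion time $N\eta$.
Perturbations should therefore grow if $\eta N^{1-\kappa/2}\gg1$.

We do not treat the boundary cases, superpolynomial $N$, or the size of $\lambda$ for $\gamma>2$.
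Our statements concern infinitesimal perturbations. The long-run distance between two actual runs is left open.}
\end{remark}

\section{Growth of perturbations}\label{proofs}

The assumptions of Theorem \ref{main} are in force in this section, and $\eta$ is sufficiently small.
We call $(X_n,G_n)$ the \emph{base} and $(X_n,G_n,u_n,v_n)$ the \emph{state}. The state is a Markov chain. We measure perturbations by the norm
$$
W_n:=\max\{|u_n|,\ M^{-1}\max_i|v_n^i|\}.
$$
By \eqref{tangent},
\begin{equation}\label{crude}
|u_{n+1}-u_n|\le3M\eta W_n,\qquad W_{n+1}\le(1+3M\eta)W_n.
\end{equation}

A small parameter $\eps>0$ is always chosen after all other parameters except $\eta$. Constants $c,C>0$ may change from line to line.
They do not depend on $\eps$, $\eta$, $N$ or the state. We use blocks of length
$$
m:=\lceil\eps\eta^{-1}\log(1/\eta)\rceil,\qquad T:=m\eta.
$$
Constants, powers of $T$ and powers of $e^{MT}$ can then be absorbed into $\eta^{-C\eps}$.

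An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(\eta^q)$ for every $q$,
uniformly over the initial states under consideration. Since $N\le\eta^{-C}$, we may intersect polynomially many such events in $N$ and $1/\eta$.

A base $(x,g)$ is \emph{tame} if $|x|$ and all the $|g^i|$ are at most $\eta^{-\eps^2}$. In that case $(1+|x|)^q\le2^qe^{q\eps T}$.
Lemma \ref{uniform} therefore shows that for fixed $p$ and small $\eps$,
\begin{equation}\label{dichotomy}
E|J_T(x)e|^p\to0\quad\text{if }0<p<\kappa,\qquad E|J_T(x)e|^p\to\infty\quad\text{if }p>\kappa,
\end{equation}
uniformly over tame bases and unit vectors $e$.

\subsection{Moment and density estimates}

\begin{lemma}\label{tame}
Under $\mu_*$, the base is tame w.o.p.
\end{lemma}
\begin{proof}
We bound the maximal past moment, as in \cite[Lemma 3.1]{rasonyi} and \cite{lu}. Start from $X_0=0$, $G_0^i=F_i(0)$.
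Fix an even $q$ and put $a_n=\max_{j\le n}E|X_j|^q$. Since
$$
E|G_{n+1}^i|^q=(1-1/N)E|G_n^i|^q+E|F_i(X_n)|^q/N,
$$
we have $E|G_n^i|^q\le C(1+a_n)$. Hence $\Delta_n:=\bar G_n+F_{S_n}(X_n)-G_n^{S_n}$ satisfies
$E|\Delta_n|^q\le C(1+a_n)$. Its conditional mean given the past is $F(X_n)$. Taylor's formula, dissipativity, and the H\"older and Young inequalities give
\begin{align*}
E|X_{n+1}|^q&\le(1-qc_2\eta)E|X_n|^q+C\eta(1+E|X_n|^{q-2})+C\eta^2(1+a_n)\\
&\le(1-c_2\eta/2)a_n+C\eta.
\end{align*}
So $a_n\le C$. By Fatou's lemma, the $q$th moments of $X$ and of each $G^i$ under $\mu_*$ are bounded uniformly in $\eta$ and $N$.
As $q$ is arbitrary, Markov's inequality and a union bound finish the proof.
\end{proof}

\begin{lemma}\label{density}
For every deterministic initial base and $1\le n\le1/(8M\eta)$,
\begin{equation}\label{inverse}
E\|H_n^{-1}\|^\theta\le C(\eta n)^{-d/2}.
\end{equation}
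If $N\geq2$, then $A_n$ is a.s.\ invertible for the stationary chain. Using the norm $W$, we have
$$
\bigl\|\log^+\|A_n^{-1}\|\bigr\|_2\le C\log(1/\eta).
$$
\end{lemma}
\begin{proof}
Put $\zeta=n^{-1/2}\sum_{j=1}^n\xi_j$. Condition on all indices and on the variables $\xi_j-n^{-1/2}\zeta$, $j\le n$.
Then $\zeta$ is still standard Gaussian. Change $\zeta$ by a vector $w$, and let $d_j$ be the largest resulting change in $X_0,\ldots,X_j$.
The change in $\Delta_j$ is at most $3Md_j$, so
$$
d_{j+1}\le(1+3M\eta)d_j+\sqrt{2\eta/n}\,|w|,\qquad d_j\le e^{3/8}j\sqrt{2\eta/n}\,|w|.
$$
Thus $3M\eta\sum_{j<n}d_j\le\frac12\sqrt{2\eta n}\,|w|$. The map $\zeta\mapsto X_n/\sqrt{2\eta n}$ is therefore the identity plus a
$\frac12$-Lipschitz map. Let $x_*$ be the value of $X_n$ at $\zeta=0$. Then $|X_n-x_*|\le|\zeta|$, and $X_n$ has a conditional density bounded by
$C(\eta n)^{-d/2}e^{-|x-x_*|^2/2}$. Covering $\R^d$ by unit balls and using Assumption \ref{generic}(b) proves \eqref{inverse}.

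To invert \eqref{tangent}, first recover $u_n=H_n^{-1}v_{n+1}^{S_n}$. Then solve the first equation for $v_n^{S_n}$,
whose coefficient is $\eta(1-1/N)$. This gives $\|A_n^{-1}\|\le C\eta^{-1}(1+\|H_n^{-1}\|)$. Now apply \eqref{inverse} with $n=1$, and stationarity.
\end{proof}

\subsection{Comparison with the diffusion}

Start from a deterministic state with tame base. Realize the Gaussian variables as
$\sqrt\eta\,\xi_{n+1}=B_{(n+1)\eta}-B_{n\eta}$, and start \eqref{lange} at $X_0$. For $1<r\le2$, define
\begin{gather*}
\Gamma_n:=J_{(n+1)\eta,T},\qquad\hat u:=J_Tu_0+\sum_{n<m}\Gamma_nz_n,\\
u^*:=\max_{n\le m}|u_n|,\qquad\Sigma_r:=\Bigl(\sum_{n<m}E|z_n|^r\Bigr)^{1/r}.
\end{gather*}
We use the filtration $\mathcal G_n:=\sigma(B,S_0,\ldots,S_{n-1})$, which contains the whole Brownian path.
In this filtration the matrices $\Gamma_n$ are known from the start, while $z_n$, $\Delta_n-F(X_n)$ and $H_n-F'(X_n)$ are martingale differences.

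\begin{lemma}\label{block}
For small $\eps$,
\begin{gather}
\|u^*\|_r\le\eta^{-C\eps}(|u_0|+\Sigma_r),\qquad\|\hat u-J_Tu_0\|_r\le\eta^{-C\eps}\Sigma_r,\label{size}\\
\|u_m-\hat u\|_r\le\eta^{1/3}(|u_0|+\Sigma_r)+\eta^5W_0/N.\label{error}
\end{gather}
\end{lemma}
\begin{proof}
Gronwall's inequality gives $u^*\le e^{MT}(|u_0|+\max_{n\le m}|\sum_{j<n}z_j|)$. So \eqref{size} follows from \eqref{jbound} and the
Burkholder--Davis--Gundy inequality, since $r\le2$.

W.o.p., $\sup_{t\le T}|B_t|\le\eta^{-\eps}$ and $B$ oscillates by at most $\eta^{1/2-\eps}$ in every step. On this
$\mathcal G_0$-measurable event, Gronwall's inequality bounds $|X_n|$, $|G_n^i|$ and $|L_t|$ by $\eta^{-C\eps}$ throughout the block.
Azuma's inequality gives, w.o.p.,
$$
\max_{n\le m}\Bigl|\eta\sum_{j<n}(\Delta_j-F(X_j))\Bigr|\le\eta^{1/2-C\eps}.
$$
Comparing \eqref{saga} with \eqref{lange} and applying Gronwall's inequality again, we get
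$|X_n-L_t|\le\eta^{1/2-C\eps}$ for $n<m$ and $n\eta\le t\le(n+1)\eta$. Since $F'$ is Lipschitz, the matrices
$$
R_n:=I-\eta F'(X_n)-J_{n\eta,(n+1)\eta}
$$
have norm at most $\eta^{3/2-C\eps}$ w.o.p. Telescoping $\Gamma_nu_{n+1}$ yields
\begin{equation}\label{telescope}
u_m-\hat u=\sum_{n<m}\Gamma_nR_nu_n+\eta\sum_{n<m}\Gamma_n(F'(X_n)-H_n)u_n.
\end{equation}
The first sum is at most $\eta^{1/2-C\eps}u^*$ w.o.p.

Write the second term as $\sum a_nd_n$, where $a_n=\max_{j\le n}|u_j|$, and $d_n=0$ if $a_n=0$.
The $d_n$ are martingale differences bounded by $2M\eta e^{MT}$. As $a_n$ is nondecreasing, summation by parts and Azuma's inequality give, w.o.p.,
$$
\Bigl|\sum_{n<m}a_nd_n\Bigr|\le2u^*\max_{n<m}\Bigl|\sum_{j\le n}d_j\Bigr|\le\eta^{1/2-C\eps}u^*.
$$
On the exceptional event, \eqref{crude} bounds \eqref{telescope} by $\eta^{-C\eps}W_0$.
Taking $L^r$ norms and using \eqref{size} proves \eqref{error}.
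\end{proof}

\subsection{The upper bound}

\begin{proposition}\label{upper}
Let $1<r\le2$, $0<p\le r$ and $p<\kappa$. Put
$$
k:=\min(m,N),\qquad\beta:=k/N,\qquad\alpha:=(\eta^{r-1}\beta)^{1/r}.
$$
For small $\eps$, we have $pm\lambda\le-p\beta/5+\eta^{-C\eps}\alpha^p$.
\end{proposition}
\begin{proof}
Start from a state with tame base and put $\rho_n=(k^{-1}\sum_i|v_n^i|^r)^{1/r}$.
A table entry survives $j$ further steps with probability $(1-1/N)^j$, and $\sum_{j<m}(1-1/N)^j\le k$.
So at any time $n\le m$, the entries written during the block contribute at most $M^r\|u^*\|_r^r$ to $E\rho_n^r$.
The original entries contribute $(1-1/N)^n\rho_0^r$. Since $E|z_n|^r\le4\eta^r\beta E\rho_n^r$, we obtain
$$
\Sigma_r\le\eta^{-\eps}\alpha(\rho_0+\|u^*\|_r).
$$
As $\alpha\le\eta^{1-1/r}$, combining this with \eqref{size} gives
$$
\|u^*\|_r\le\eta^{-C\eps}(|u_0|+\alpha\rho_0),\qquad\Sigma_r\le\eta^{-C\eps}\alpha(|u_0|+\rho_0).
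$$
Also $W_0\le|u_0|+m\rho_0$ and $\alpha\geq\eta/N$. Lemma \ref{block} now shows that
$$
\|u_m-J_Tu_0\|_r\le o(1)|u_0|+\eta^{-C\eps}\alpha\rho_0.
$$
Use \eqref{dichotomy} for $J_Tu_0$. For $\rho_m$, use subadditivity and concavity of $t\mapsto t^{p/r}$, together with
$(1-1/N)^{mp/r}\le1-p\beta/4$. For some $K=\eta^{-C\eps}$, this gives
\begin{align*}
E|u_m|^p&\le\tfrac14|u_0|^p+K\alpha^p\rho_0^p,\\
E\rho_m^p&\le(1-p\beta/4+K\alpha^p)\rho_0^p+K|u_0|^p.
\end{align*}
Thus $V(u,v):=|u|^p+\rho^p/(4K)$ satisfies
$$
EV(u_m,v_m)\le(1-p\beta/4+5K^2\alpha^p)V(u_0,v_0).
$$
From any base, tame or not, \eqref{crude} gives $V(u_m,v_m)\le\eta^{-C}V(u_0,v_0)$.

Now take the stationary chain, and let $\mathcal V_n$ be the sum of $V(A_{n-1}\cdots A_0w)$ over a fixed basis of vectors $w$.
By the conditional Jensen inequality and Lemma \ref{tame}, for every $q$,
$$
E\log(\mathcal V_{(j+1)m}/\mathcal V_{jm})\le-p\beta/4+5K^2\alpha^p+O(\eta^q).
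$$
Since $\beta\geq1/N$ and $n^{-1}E\log\mathcal V_n\to p\lambda$, the result follows.
\end{proof}

\subsection{The lower bound}

Suppose that we are in case (ii) of Theorem \ref{main}. Fix $p\in(\kappa,1)$ and $\delta>0$ such that
$$
\min(\gamma,2)(1-p/2)>1+9\delta.
$$
In particular, $\delta<1/9$. Put
$$
\ell:=\min(N,\eta^{-2}),\qquad t_*:=\lceil\eta^{-1-5\delta}N\ell^{p/2-1}\rceil,\qquad h:=\lceil\log^2(1/\eta)\rceil.
$$
Then
\begin{equation}\label{scales}
\eta^{-1-5\delta}\le t_*\le\eta^{4\delta}N.
\end{equation}
Call a state \emph{active} if
$$
u\ne0,\qquad\max_i|v^i|\le M|u|,\qquad|\bar v|\le\eta^{3\delta}|u|.
$$

Growth of moments is not enough for $\lambda>0$, as it may be carried by rare events. We construct instead a growth cycle
that almost never stops. An active state writes many large entries into the table, and these persist for $t_*$ steps
(Claim \ref{deposit}). While they persist, a bounded function of $u$ has positive drift (Claim \ref{drift}).
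This forces a new active state of twice the size (Proposition \ref{double}). Lemma \ref{ignite} starts the cycle from an arbitrary state.
Starting takes polynomial time, whereas the cycle fails with superpolynomially small probability.

Write $D:=\sum_i|v^i-\bar v|^2$.

\begin{claim}\label{deposit}
Start from an active state with $|u_0|=1$. There is a stopping time $n_0$ such that, w.o.p.,
$$
n_0\le1/\eta,\qquad\eta D_n\geq\eta^{3\delta}\quad\text{for all }n_0\le n\le t_*.
$$
\end{claim}
\begin{proof}
For $n\le1/(8M\eta)$, \eqref{crude} gives $|u_n|\geq1/2$ and $W_n\le3/2$. By \eqref{scales}, also
$|\bar v_n|\le\eta^{3\delta}+3Mn/N\le2\eta^{3\delta}$.

Within this period take $h$ consecutive windows of length $2k$, where $k=\lfloor1/(16Mh\eta)\rfloor$.
Condition on the past at the start of a window, and let $n$ be in its second half. By Lemma \ref{density},
$$
P(\|H_n^{-1}\|>\eta^{-\delta})\le Ch^{d/2}\eta^{\theta\delta}=o(1).
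$$
The probability that $S_n$ is drawn again in the window is at most $k/N=o(1)$.
By Markov's inequality, with conditional probability at least $1/2$, the table ends the window with at least $k/2$ entries of norm at least $\eta^\delta/2$.
In that case
$$
D\geq k\eta^{2\delta}/32\geq2\eta^{3\delta-1}.
$$
Let $n_0$ be the first end of a window at which $D\geq2\eta^{3\delta-1}$. It exists with probability at least $1-2^{-h}$.

Condition on the past at $n_0$. Put $y_i=v_{n_0}^i-\bar v_{n_0}$ and $\Theta=\sum_{n_0\le n<t_*}|y_{S_n}|^2$.
The summands are independent, they lie in $[0,9M^2]$, and $E\Theta\le\eta^{4\delta}D_{n_0}$. Chernoff's bound gives
$$
P(\Theta>D_{n_0}/4)\le\exp(-cD_{n_0}),
$$
so $\Theta\le D_{n_0}/4$ w.o.p. Let $\mathcal I$ be the set of indices drawn at times $n_0,\ldots,t_*-1$.
It has at most $N/2$ elements, and $\sum_iy_i=0$. Hence for $n_0\le n\le t_*$,
$$
D_n\geq\min_{y}\sum_{i\notin\mathcal I}|y_i-y|^2
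=D_{n_0}-\sum_{i\in\mathcal I}|y_i|^2-\frac{|\sum_{i\in\mathcal I}y_i|^2}{N-|\mathcal I|}
\geq D_{n_0}-2\Theta.
$$
This is at least $D_{n_0}/2$ w.o.p.
\end{proof}

Call a state \emph{charged} if its base is tame and
$$
W<2,\qquad|\bar v|\le2\eta^{3\delta},\qquad\eta D\geq\eta^{3\delta}.
$$
Define
$$
b:=4M\eta e^{MT},\qquad\psi(t):=t^2(t^2+b^2)^{p/2-1},\quad t\geq0.
$$
The function $\psi$ is increasing, $\psi(t)\le t^p$, and $t\mapsto\psi(\sqrt t)$ is concave. Furthermore,
\begin{equation}\label{psi}
a^p\psi(t)\le\psi(at)\le a^2\psi(t)\quad(a\geq1),\qquad\psi(t+t')\le4\psi(t)+4\psi(t').
\end{equation}

\begin{claim}\label{drift}
From every charged state,
$$
E\psi(|u_m|)\geq\psi(|u_0|)+\eta^{3\delta+C\eps}\ell^{1-p/2}/N.
$$
\end{claim}
\begin{proof}
We first freeze the table. Put
$$
\sigma^2:=\eta D_0/N,\qquad z_n^\circ:=\eta(v_0^{S_n}-\bar v_0),\qquad Y:=J_Tu_0+\sum_{n<m}\Gamma_nz_n^\circ.
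$$
Then $\sigma^2\geq\eta^{3\delta}/N$ and $\sum_{n<m}E|z_n^\circ|^2=T\sigma^2$. Let $\Xi^2:=\sum_{n<m}E|z_n-z_n^\circ|^2$. We have
\begin{align*}
E|z_n-z_n^\circ|^2&\le\frac{\eta^2}NE\sum_i|v_n^i-v_0^i|^2,\\
\sum_i|v_n^i-v_0^i|^2&\le2\sum_{j<n}\bigl(M^2|u_j|^2+|v_0^{S_j}|^2\bigr).
\end{align*}
Consequently,
$$
\Xi^2\le\frac{2T^2}N\Bigl(M^2\|u^*\|_2^2+\frac{\sigma^2}\eta+|\bar v_0|^2\Bigr).
$$
Here $1/(N\eta)\le\eta^{9\delta}$ by \eqref{scales}, and $|\bar v_0|^2/N\le4\eta^{3\delta}\sigma^2$. So
$\Xi\le\eta^{3\delta/2-\eps}(\|u^*\|_2+\sigma)$. Combining this with $\Sigma_2\le\sqrt T\sigma+\Xi$ and \eqref{size} gives
$$
\Xi\le\eta^{3\delta/2-C\eps}(|u_0|+\sigma),\qquad\Sigma_2\le\eta^{-\eps}(|u_0|+\sigma).
$$
Orthogonality of martingale differences gives $\|Y-\hat u\|_2\le e^{MT}\Xi$. By \eqref{error}, therefore,
$\|Y-u_m\|_2\le\eta^\delta(|u_0|+\sigma)$. Concavity and \eqref{psi} yield
\begin{equation}\label{psierror}
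E\psi(|Y-u_m|)\le4\eta^{p\delta}\bigl(\psi(|u_0|)+\psi(\sigma)\bigr).
\end{equation}

Next we show that the table cannot cancel the amplification by $J_T$. Given $B$, the variable $Y$ is a constant plus a sum
of independent centered vectors of norm at most $b$. With $\varsigma^2:=E[|Y|^2\mid B]$, we thus have
$$
\varsigma^2\geq|J_Tu_0|^2+e^{-2MT}T\sigma^2,\qquad E[|Y|^4\mid B]\le C\varsigma^2(\varsigma^2+b^2).
$$
Apply Jensen's inequality to the convex function $t\mapsto(t+b^2)^{p/2-1}$, under the conditional law weighted by $|Y|^2/\varsigma^2$:
$$
E[\psi(|Y|)\mid B]\geq\varsigma^2\Bigl(\frac{E[|Y|^4\mid B]}{\varsigma^2}+b^2\Bigr)^{p/2-1}\geq c\,\psi(\varsigma).
$$
By \eqref{psi}, $\psi(at)\geq(a^p-1)\psi(t)$ for all $a\geq0$. Writing $u_0=|u_0|e$ with $|e|=1$, we get
$$
E\psi(|Y|)\geq c\,(E|J_Te|^p-1)\psi(|u_0|)+c\,e^{-2MT}\psi(\sigma).
$$
The first coefficient tends to infinity by \eqref{dichotomy}. Also, $\psi(|u_m|)\geq\frac14\psi(|Y|)-\psi(|Y-u_m|)$.
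If $\eps$ is small compared with $p\delta$, then \eqref{psierror} gives
$$
E\psi(|u_m|)\geq\psi(|u_0|)+\eta^{C\eps}\psi(\sigma).
$$
Finally, $\psi(\sigma)\geq\eta^{3\delta}\psi(N^{-1/2})$ and $N^{-1}+b^2\le\eta^{-C\eps}/\ell$.
\end{proof}

\begin{proposition}\label{double}
Start from an active state. W.o.p.\ there is $n\le t_*$ such that either the base at time $n$ is not tame,
or the state is active and $|u_n|\geq2|u_0|$.
\end{proposition}
\begin{proof}
First consider a charged initial state. Let $\nu$ be the first $j$ for which the state at time $jm$ is not charged.
By \eqref{crude}, $\psi(|u_{jm}|)\le\eta^{-C\eps}$ for $j\le\nu$. Claim \ref{drift} and optional stopping give
$$
mE\nu\le\eta^{-1-3\delta-C\eps}N\ell^{p/2-1}\le\eta^\delta t_*.
$$
This bound is uniform over charged states, and $m\le\eta^\delta t_*$. By Markov's inequality and the Markov property,
$P(m\nu>3j\eta^\delta t_*)\le2^{-j}$ for every $j\geq1$. Hence $m\nu\le t_*/2$ w.o.p.

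Now start from an active state. By linearity we may assume $|u_0|=1$. Let $\tau$ be the first time at which $|u_n|\geq2$.
For $n\le\min(\tau,t_*)$,
$$
\max_i|v_n^i|<2M,\qquad|\bar v_n|\le\eta^{3\delta}+4Mt_*/N\le2\eta^{3\delta}.
$$
In particular, if $\tau\le t_*$, then the state at time $\tau$ is active.

Apply the first paragraph at the stopping time $n_0$ of Claim \ref{deposit}. W.o.p.\ there is a time in $[n_0,t_*]$ at which the
state is not charged, although $\eta D\geq\eta^{3\delta}$. By the last display, either the base is not tame at that time, or $\tau$ has already occurred.
\end{proof}

\begin{lemma}\label{ignite}
Start from any state with $W_0>0$. With probability at least $\eta^8/(2N)$, there is $n\le t_*$ at which the state is active or the base is not tame.
\end{lemma}
\begin{proof}
We first show that, with probability at least $1/(2N)$, some $n\le2$ satisfies $|u_n|\geq\eta^2W_n>0$.
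Normalize $W_0=1$ and suppose $|u_0|<\eta^2$. Some entry of $v_0$ then has norm $M$. With probability at least $1/2$, the first draw misses it.
The table $v_1$ then contains that entry and one of norm at most $M\eta^2$, so $|v_1^i-\bar v_1|\geq M/3$ for some $i$.
This $i$ is drawn next with probability $1/N$. In that case $|u_2|+2|u_1|\geq|z_1|\geq\eta/3$, which suffices by \eqref{crude}.

Restart at that time, and rescale so that $W_0=\eta$ and $|u_0|\geq\eta^3$. Let $\tau$ be the first time at which $|u_n|\geq1$ or the
base is not tame. Before $\tau$ we have $W_n<1$. Orthogonality and \eqref{jbound} give
$$
E|\hat u|^2\geq E|J_Tu_0|^2+e^{-2MT}\Sigma_2^2.
$$
By \eqref{dichotomy} with exponent $2$ and by \eqref{error}, every state with tame base and $W_0\le1$ therefore satisfies
$$
E|u_m|^2\geq2|u_0|^2-\eta^9.
$$
Put $a_j=E[|u_{jm}|^21_{\{\tau>jm\}}]$. On $\{\tau>jm\}$, \eqref{crude} gives $|u_{(j+1)m}|^2\le1/\eta$. Thus
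$$
2a_j\le a_{j+1}+\eta^{-1}P(jm<\tau\le(j+1)m)+\eta^9.
$$
Unless $\tau=0$, iteration gives
$$
\eta^6\le a_0\le2^{-h}+\eta^{-1}P(\tau\le hm)+\eta^9.
$$
In either case $P(\tau\le hm)\geq\eta^8$. Note that $hm+2\le t_*$. If $\tau\le hm$ and $|u_\tau|\geq1$, then
$\max_i|v_\tau^i|\le M$ and $|\bar v_\tau|\le M\eta+Mt_*/N\le\eta^{3\delta}$. So the state at $\tau$ is active.
\end{proof}

\begin{proposition}\label{lower}
We have $\lambda\geq1/(2t_*)$.
\end{proposition}
\begin{proof}
Take the stationary chain, and any nonzero initial perturbation that is independent of the future noise. By Lemma \ref{density}, it never vanishes. Put
$$
n_1:=\lceil N\eta^{-9}\rceil t_*,\qquad n_2:=\lceil N/\eta\rceil n_1.
$$
Both are bounded by a fixed power of $1/\eta$. By Lemma \ref{tame}, repeated use of Lemma \ref{ignite}, and Proposition \ref{double},
the following hold w.o.p.:
\begin{itemize}
\item the base is tame at all times up to $n_2$;
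\item the state is active at some time $n\le n_1$;
\item every active time $n\le n_2-t_*$ is followed within $t_*$ steps by an active time at which $|u|$ has at least doubled.
\end{itemize}
Call this event $\mathcal A$. At active times $W=|u|$. So on $\mathcal A$, the norm $W$ doubles at least $(n_2-n_1)/t_*-1$ times between
a time in $[0,n_1]$ and a time in $[n_2-t_*,n_2]$.

For the remaining steps, and for all steps on the complement of $\mathcal A$, use
$\log(W_{n+1}/W_n)\geq-\log^+\|A_n^{-1}\|$. Lemma \ref{density} and the Cauchy--Schwarz inequality give
$$
E\log\frac{W_{n_2}}{W_0}\geq(1-o(1))\frac{n_2}{t_*}\log2
-C\log\frac1\eta\,\Bigl(n_1+t_*+n_2\sqrt{1-P(\mathcal A)}\Bigr).
$$
Since $n_2/t_*\geq n_1/\eta$ and $\log2>1/2$, the right-hand side is at least $n_2/(2t_*)$.
The bound is uniform in the initial perturbation, so we can add it over consecutive intervals of length $n_2$.
\end{proof}

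\subsection{Conclusion of the proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) If $\kappa>1$, apply Proposition \ref{upper} with $p=r\in(1,\min(\kappa,2))$. Then $\alpha^p=\eta^{p-1}\beta$, so $\lambda<0$ for small $\eps$.
If $\kappa\le1$, take $r=2$. Then
$$
\beta=\eta^{(\gamma-1)^++o(1)},\qquad\alpha^p=\eta^{p\max(\gamma,1)/2+o(1)}.
$$
As $\gamma<2/(2-\kappa)$, we can choose $p<\kappa$ with $p\max(\gamma,1)/2>(\gamma-1)^+$. Again $\lambda<0$ for small $\eps$.

(ii) Proposition \ref{lower} and \eqref{scales} give $N\lambda\geq\eta^{-4\delta}/2\to\infty$.
If $\gamma\le2$, then $\ell=N\eta^{o(1)}$, so
$$
\lambda\geq\eta^{1+5\delta+o(1)}N^{-p/2}
$$
for all $p>\kappa$ close to $\kappa$ and all small $\delta$. For the opposite bound, use Proposition \ref{upper} with $r=2$.
Since $\gamma>1$, we have $\alpha^2=T/N$. Thus $\lambda\le\eta^{1-C\eps}N^{-p/2}$ for every $p<\kappa$ and small $\eps$.
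Letting the parameters tend to their limits proves the formula.

(iii) The moment bound in Lemma \ref{tame} and the proof of Lemma \ref{block} apply to \eqref{sgld}, with no table,
$\Delta_n=F_{S_n}(\tilde X_n)$, $z_n=0$ and $W=|u|$. For $p<\min(\kappa,1)$, \eqref{dichotomy} then gives
$E|u_m|^p\le\frac12|u_0|^p$ from tame positions. We conclude as in Proposition \ref{upper}.
\end{proof}

\section{On moment Lyapunov exponents}\label{moment}

The first result is a version, for our noncompact setting, of the familiar fact that irreducibility makes the moment
exponent independent of the initial point and direction, compare \cite{arnold,bs}. It does not use Assumption \ref{stable}.

\begin{lemma}\label{uniform}
For every $p>0$, the limit $\Lambda(p)$ exists. There are $c,q>0$ and numbers $\bar f_t>0$, with $t^{-1}\log\bar f_t\to\Lambda(p)$, such that
$$
c(1+|x|)^{-q}\bar f_t\le E|J_t(x)e|^p\le E\|J_t(x)\|^p\le(1+|x|)^q\bar f_t
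$$
for all $t\geq0$, $x\in\R^d$ and $|e|=1$.
\end{lemma}
\begin{proof}
Let $\mathcal L$ be the generator of \eqref{lange}. By dissipativity, there are $q\geq2$ and $R\geq1$ such that
$\mathcal L|x|^q\le-2pM|x|^q$ for $|x|\geq R$. The hitting time $\tau$ of $\Ball:=\Ball(0,R)$ therefore satisfies
$Ee^{2pM\tau}\le(1+|x|)^q$. Put
$$
f_t(x)=E\|J_t(x)\|^p,\qquad\bar f_t=\sup_{x\in\Ball}f_t(x),\qquad\underline f_t=\inf_{x\in\Ball,\,|e|=1}E|J_t(x)e|^p.
$$
By \eqref{jbound}, replacing $J_t$ by $J_{\tau,\tau+t}$ and $e$ by $J_\tau e/|J_\tau e|$ changes norms by a factor of at most $e^{2M\tau}$.
The strong Markov property and Jensen's inequality give
\begin{equation}\label{sandwich}
(1+|x|)^{-q}\underline f_t\le E|J_t(x)e|^p\le f_t(x)\le(1+|x|)^q\bar f_t.
\end{equation}

We show that $\underline f_t\geq c\bar f_t$. Let $\varphi_s$ be the density of $\sqrt2B_s$, and let $w$ be a bridge of $\sqrt2B$ from $x$ to $y$ in time $s$.
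Girsanov's theorem and It\^o's formula show that $L_s(x)$ has density $\varphi_s(y-x)E\mathcal E(w)$, where
$$
\mathcal E(w)=\exp\Bigl\{\frac{U(x)-U(y)}2+\int_0^s\Bigl(\frac12\Delta U-\frac14|F|^2\Bigr)(w_t)\,dt\Bigr\}.
$$
This density is locally bounded in $(x,y)$. Also, $f_t(x)\le e^{2pM}Ef_t(L_1(x))$ by \eqref{jbound}.
For $x\in\Ball$ and $R'$ large, \eqref{sandwich} bounds the contribution of $\{|L_1|>R'\}$ to the right-hand side by $\bar f_t/2$. Hence
\begin{equation}\label{average}
\bar f_t\le C\int_{\Ball(0,R')}f_t(y)\,dy.
\end{equation}

Let $\mathcal J(w)$ be the value at time $s$ of the solution of $\dot J=-F'(w_t)J$, $J_0=I$. For a matrix $A$, define
$$
\Phi(x,y,e,A):=\int_1^2\varphi_s(y-x)E\bigl[\mathcal E(w)|A\mathcal J(w)e|^p\bigr]\,ds.
$$
This function is continuous. Suppose that it vanishes at a point with $|e|=1$. Bridges have full support, and step functions can be
approximated by continuous paths. So for all $x_1,\ldots,x_l$,
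$$
Ae^{-t_1F'(x_1)}\cdots e^{-t_lF'(x_l)}e=0
$$
whenever the $t_j$ are positive with sum in $[1,2]$. By analyticity, this holds for all real $t_j$.
Thus $\ker A$ contains a nonzero subspace invariant under every $F'(x)$, and $A=0$ by Assumption \ref{generic}(a).
Compactness now gives $\Phi\geq c\|A\|^p$ for $x\in\Ball$, $y\in\Ball(0,R')$ and $|e|=1$.

For $s\in[1,2]$ we have $|J_te|\geq e^{-2M}|J_{s,s+t}J_se|$. Use the Markov property at $s$ and integrate over $s$. For $x\in\Ball$, this gives
$$
E|J_t(x)e|^p\geq e^{-2pM}\int E\Phi(x,y,e,J_t(y))\,dy\geq c\int_{\Ball(0,R')}f_t(y)\,dy.
$$
Together with \eqref{average}, this proves $\underline f_t\geq c\bar f_t$.

Finally, dissipativity gives $\sup_{t\geq0,\,x\in\Ball}Ee^{c|L_t(x)|^2}<\infty$ for some $c>0$. Apply the Markov property at $t$ and \eqref{sandwich},
and split according to whether $|L_t|\le t$. Using \eqref{jbound} on the event $\{|L_t|>t\}$, we obtain
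$$
\bar f_{t+s}\le C(1+t)^q\bar f_t\bar f_s.
$$
Hence $\limsup_s s^{-1}\log\bar f_s\le t^{-1}\log(C(1+t)^q\bar f_t)$ for every $t>0$. So $t^{-1}\log\bar f_t$ converges, and by \eqref{sandwich} its limit is $\Lambda(p)$.
\end{proof}

The example is modelled on isotropic Brownian flows \cite{lejan}. We verify it by the perturbed test function method \cite{psv}.

\begin{proof}[Proof of Proposition \ref{example}]
Put $y=x/s$ and
$$
w(y)=\sum_jk_j\sin\langle k_j,y\rangle,\qquad Q(y)=\sum_jk_jk_j^{\top}\cos\langle k_j,y\rangle.
$$
Then $F=ax-w$ and $F'=aI-Q/s$. Assumptions \ref{dissip} and \ref{lip} are clear for each fixed $s$.
A subspace invariant under all $F'(x)$ is invariant under the three projections $k_jk_j^\top$, so it is trivial.
The function $\det F'$ is periodic, real analytic and not identically zero. Hence $|\det F'|^{-\theta}$ is locally integrable for some $\theta>0$,
by the Weierstrass preparation theorem. Enlarging $M$, we obtain Assumption \ref{generic}.

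It remains to prove that, for fixed $p>0$,
\begin{equation}\label{parabola}
|\Lambda(p)-\Lambda_0(p)|\le C\sqrt s,\qquad\Lambda_0(p):=p\Bigl(\frac9{16}p-\frac38-a\Bigr).
\end{equation}
Constants in the rest of the proof do not depend on $s$. The process $(L_t,J_tu)$ has generator
$$
\mathcal L=\Delta+(w-ax)\cdot\nabla+(s^{-1}Qu-au)\cdot\nabla_u,
$$
where $\nabla=\nabla_x+s^{-1}\nabla_y$ on functions of $(x,y,u)$, and $\Delta=\nabla\cdot\nabla$. Let $e=u/|u|$ and
$$
g=p\log|u|+sg_1+s^2g_2,\qquad g_1=p\langle e,Qe\rangle.
$$
In $e^{-g}\mathcal Le^g=\mathcal Lg+|\nabla g|^2$, the terms of order $s^{-1}$ cancel because $\Delta_yQ=-Q$. The terms of order one are
$\Delta_yg_2+\mathcal R$, where
$$
\mathcal R=-ap+(w-ax)\cdot\nabla_yg_1+2p\bigl(|Qe|^2-\langle e,Qe\rangle^2\bigr)+|\nabla_yg_1|^2.
$$
This is a trigonometric polynomial in $y$, with coefficients affine in $x$ and smooth in $e$.
The numbers $m_j=\langle k_j,e\rangle^2$ satisfy $\sum m_j=3/2$ and $\sum m_j^2=9/8$. The mean of $\mathcal R$ in $y$ is therefore
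$$
-ap-\frac p2\sum_jm_j+p\sum_j(m_j-m_j^2)+\frac{p^2}2\sum_jm_j^2=\Lambda_0(p).
$$
So we can choose $g_2$ of the same form as $\mathcal R$, with $\Delta_yg_2=\Lambda_0(p)-\mathcal R$. Then
$$
e^{-g}\mathcal Le^g=\Lambda_0(p)+O\bigl(s(1+|x|^2)\bigr),\qquad|\nabla g|\le C(1+s|x|).
$$
For $f_\pm=\exp(g\pm\sqrt s|x|^2)$, it follows that
$$
\mathcal Lf_\pm/f_\pm=\Lambda_0(p)\mp2a\sqrt s|x|^2+O\bigl(\sqrt s(1+|x|)+s|x|^2\bigr).
$$
For small $s$, this gives
$$
\mathcal Lf_+\le(\Lambda_0(p)+C\sqrt s)f_+,\qquad\mathcal Lf_-\geq(\Lambda_0(p)-C\sqrt s)f_-.
$$
Moreover, $f_+\geq c|u|^p$ and $f_-\le C|u|^p$. By \eqref{jbound}, $f_-(L_t,J_tu)$ is bounded on bounded time intervals.
It\^o's formula and Lemma \ref{uniform} now yield \eqref{parabola}.

The parabola $\Lambda_0$ is negative on $(0,\frac23+\frac{16}9a)$ and positive to the right of this interval.
This proves Assumption \ref{stable} for small $s$, and the stated limit of $\kappa$.
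\end{proof}

\begin{thebibliography}{99}

\bibitem{arnold} L. Arnold. A formula connecting sample and moment stability of linear stochastic systems.
\emph{SIAM J. Appl. Math.} 44:793--802, 1984.

\bibitem{bs} P. H. Baxendale and D. W. Stroock. Large deviations and stochastic flows of diffeomorphisms.
\emph{Probab. Theory Related Fields} 80:169--215, 1988.

\bibitem{chatterji} N. S. Chatterji, N. Flammarion, Y.-A. Ma, P. L. Bartlett and M. I. Jordan.
On the theory of variance reduction for stochastic gradient Monte Carlo. \emph{ICML}, 2018.

\bibitem{daido} H. Daido. Coupling sensitivity of chaos. \emph{Progr. Theoret. Phys.} 72:853--856, 1984.

\bibitem{saga} A. Defazio, F. Bach and S. Lacoste-Julien. SAGA: a fast incremental gradient method with support for
non-strongly convex composite objectives. \emph{NeurIPS}, 2014.

\bibitem{ds} B. Derrida and H. Spohn. Polymers on disordered trees, spin glasses, and traveling waves.
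\emph{J. Statist. Phys.} 51:817--840, 1988.

\bibitem{dubey} A. Dubey, S. J. Reddi, S. A. Williamson, B. P\'oczos, A. J. Smola and E. P. Xing.
Variance reduction in stochastic gradient Langevin dynamics. \emph{NeurIPS}, 2016.

\bibitem{fgs} F. Flandoli, B. Gess and M. Scheutzow. Synchronization by noise.
\emph{Probab. Theory Related Fields} 168:511--556, 2017.

\bibitem{fk} H. Furstenberg and H. Kesten. Products of random matrices. \emph{Ann. Math. Statist.} 31:457--469, 1960.

\bibitem{jdk} T. J\"ungling, O. D'Huys and W. Kinzel. The transition between strong and weak chaos in delay systems:
stochastic modeling approach. \emph{Phys. Rev. E} 91:062918, 2015.

\bibitem{lejan} Y. Le Jan. On isotropic Brownian motions. \emph{Z. Wahrsch. Verw. Gebiete} 70:609--620, 1985.

\bibitem{lpp} V. Lemaire, G. Pag\`es and F. Panloup. Invariant measure of duplicated diffusions and application to
Richardson--Romberg extrapolation. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 51:1562--1596, 2015.

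\bibitem{lu} J. Lu, X. Ye and Z. Zhou. Mean square error analysis of stochastic gradient and variance-reduced sampling algorithms.
arXiv:2511.04413, 2025.

\bibitem{mt} S. P. Meyn and R. L. Tweedie. Stability of Markovian processes III: Foster--Lyapunov criteria for continuous-time processes.
\emph{Adv. Appl. Probab.} 25:518--548, 1993.

\bibitem{psv} G. C. Papanicolaou, D. Stroock and S. R. S. Varadhan. Martingale approach to some limit theorems.
In \emph{Papers from the Duke Turbulence Conference}, Duke University, 1977.

\bibitem{rasonyi} M. R\'asonyi. On ergodicity of the SAGA-LD algorithm. arXiv:2604.12815, 2026.

\bibitem{teh} M. Welling and Y. W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. \emph{ICML}, 2011.

\bibitem{difan} D. Zou, P. Xu and Q. Gu. Sampling from non-log-concave distributions via variance-reduced gradient Langevin dynamics.
\emph{AISTATS}, 2019.

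\end{thebibliography}

\end{document}
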